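# Exact penalty thresholds for QUBO formulations of the max k-cut problem with signed weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic unconstrained binary optimization (QUBO) formulations of the max $k$-cut problem enforce the assignment constraints by penalties, which should be as small as possible. Let $a_v$ and $b_v$ be the total positive weight and the total absolute negative weight at vertex $v$. For $k\ge3$, we determine the least penalty coefficients that depend only on $(a_v,b_v)$ and are valid for all real-weighted graphs. They are $\max\{(a_v-b_v)/k,\ b_v/2\}$ for the standard QUBO formulation and $a_v+b_v$ for the reduced one. This proves both conjectures of Harkness et al. (2025) and strengthens the first. We also find the thresholds for integer weights, and we give algorithms that repair any infeasible solution without loss. Finally, we propose a QUBO formulation whose coupling between two variables of vertex $v$ is $a_v/k+(1/2-1/k)b_v$. In the worst case over real-weighted graphs, this coupling is optimal among all exact QUBO formulations that use the same variables and agree with the cut weight at feasible points, even if their coefficients depend on the whole instance.

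**Keywords:** quantum computing; max $k$-cut problem; QUBO formulation; exact penalty; signed graphs

## 1 Introduction

Quantum annealers and the quantum approximate optimization algorithm (Farhi et al., 2014) optimize functions of unconstrained binary variables. Constraints are usually moved into the objective function as penalties. A penalty that is too small changes the optimal value, and one that is too large uses up the limited coefficient range of the device (Quintero et al., 2021; Kužel et al., 2026). It is therefore useful to know exactly how small a penalty can be.

We study this question for the max $k$-cut problem. Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, and edge weights $w_{uv}$ of either sign. The goal is to assign each vertex to one of the partitions in $P:=\{1,\dots,k\}$ so that the edges between different partitions have maximum total weight. Let binary variable $x_{vj}$ indicate that vertex $v$ is assigned to partition $j$, and define

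$$W:=\sum_{\{u,v\}\in E}w_{uv},\qquad f(x):=\sum_{\{u,v\}\in E}w_{uv}\sum_j x_{uj}x_{vj},\qquad t_v(x):=\sum_j x_{vj}.$$

The binary quadratic formulation of Carlson and Nemhauser (1966) maximizes $W-f(x)$ subject to $t_v(x)=1$ for every $v\in V$. Penalizing these constraints gives

$$\text{(QUBO)}\qquad \max_{x\in\{0,1\}^{n\times k}}\ W-f(x)-\sum_{v\in V}c_v\,(t_v(x)-1)^2. \tag{1}$$

The reduced formulation omits the variables of partition $k$. A point is then feasible if $t_v(x)\le1$ for every $v$, and $t_v(x)=0$ places $v$ in partition $k$. With

$$\bar f(x):=f(x)+\sum_{\{u,v\}\in E}w_{uv}\,(t_u(x)-1)(t_v(x)-1),$$

it reads

$$\text{(R-QUBO)}\qquad \max_{x\in\{0,1\}^{n\times(k-1)}}\ W-\bar f(x)-\sum_{v\in V}c_v\binom{t_v(x)}{2}. \tag{2}$$

For every vertex $v$ with neighborhood $N_G(v)$ and degree $d(v)$, let

$$a_v:=\sum_{u\in N_G(v)}\max\{w_{uv},0\},\qquad b_v:=\sum_{u\in N_G(v)}\max\{-w_{uv},0\}.$$

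Table 1 compares the known bounds on $c_v$ with ours. The function $\alpha^{\mathbb Z}$, defined in (5), is a rounded version of $(a-b)/k$.

| | QUBO (1) | R-QUBO (2) |
|---|---|---|
| Fakhimi et al. (2021), unit weights | $\lfloor d(v)/k\rfloor$ | $d(v)$ |
| Harkness et al. (2025), proved | $\max\{a_v/k,\ 3b_v/2\}$ | $a_v+2b_v$ |
| Harkness et al. (2025), conjectured | $\max\{a_v/k,\ b_v/2\}$ | $a_v+b_v$ |
| This paper, real weights | $\max\{(a_v-b_v)/k,\ b_v/2\}$ | $a_v+b_v$ |
| This paper, integer weights | $\max\{\alpha^{\mathbb Z}(a_v,b_v),\ b_v/2\}$ | $a_v+b_v$ |

Table 1: Values of $c_v$ above which every optimal solution is a maximum $k$-cut.

**Our contributions.** In Section 3.1, we propose algorithms that repair any infeasible point with $\mathcal O(k(n+m))$ arithmetic operations. In Sections 3.2 and 3.3, we use them to prove the last two rows of Table 1. For $k\ge3$, we show that these rows cannot be lowered at any pair $(a_v,b_v)$ by coefficients that depend only on this pair. In fact, we characterize all valid quadratic vertex penalties of this kind. The characterization yields a new QUBO formulation, whose couplings on unweighted graphs are half of those of Fakhimi et al. (2021). In Section 4, we prove for $k\ge3$ that these couplings are worst-case optimal, both for real weights and for unit weights. This last bound applies to every exact QUBO formulation in the variables $x_{vj}$ that agrees with the cut weight at feasible points.

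## 2 Background

Lucas (2014) collected QUBO formulations of many combinatorial problems, including graph coloring. Quintero et al. (2021) characterized the penalties for the maximum $k$-colorable subgraph problem. For general constrained problems, Alessandroni et al. (2023) showed that finding the least valid penalty is NP-hard, which motivates bounds in closed form.

In the max $k$-cut context, Fakhimi et al. (2021, Theorems 3 and 5) proved the first row of Table 1 by repairing one vertex at a time. The closest work to ours is that of Harkness et al. (2025). Their Theorems 1 and 2 give the second row, which they showed to be tight for nonnegative weights. Their Conjectures 1 and 2 form the third row, and they reported examples with negative weights in which smaller coefficients fail. The examples in our Proposition 1 and Theorem 3 extend the clique and star examples in their Corollaries 1 and 2.

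Adding a linear term to a squared penalty is the augmented Lagrangian idea. For a single cardinality constraint, Kužel et al. (2026) used it to halve a sufficient quadratic coefficient. They also bounded that coefficient from below by a second difference of optimal values. Our Lemma 3 is a version of their argument that allows arbitrary additional quadratic terms. Zaborniak and Stege (2023) observed that the penalty needed to remove infeasible local optima can exceed the penalty needed to remove infeasible global optima.

Changing the labels of many vertices together is a familiar idea in labeling problems. It appears in the moves of Boykov et al. (2001) and the correlated rounding of Kleinberg and Tardos (2002), and our algorithms are in the same spirit. In Section 4, we use the colorings of a product of complete graphs (see Greenwell and Lovász, 1974). We prove every fact that we use.

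## 3 Penalty Thresholds

In this section, we first bound the cost of repairing an infeasible point. We then derive the thresholds for the QUBO and R-QUBO formulations.

**Notations.** For a binary point $x$, let $S_v(x):=\{j\mid x_{vj}=1\}$. Let $f^*$ be the minimum of $f$ over the feasible points of $\{0,1\}^{n\times k}$, so that a maximum $k$-cut has weight $W-f^*$. A *penalty function* is a map $p:2^P\to\mathbb R$ that vanishes on singletons. It may take negative values. Given a penalty function $p_v$ for each vertex, we consider

$$\max_{x\in\{0,1\}^{n\times k}}\ q(x):=W-f(x)-\sum_{v\in V}p_v(S_v(x)). \tag{3}$$

A formulation is *exact* if its optimal value is $W-f^*$. It is *strictly exact* if, in addition, all its optimal solutions are feasible. Thus, (3) is exact if and only if

$$f(x)+\sum_{v\in V}p_v(S_v(x))\ \ge\ f^*\qquad\text{for every infeasible }x, \tag{4}$$

and it is strictly exact if and only if all these inequalities are strict.

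For $a,b\ge0$, which are integers in the second formula, define

$$\alpha^{\mathbb R}(a,b):=\frac{a-b}{k},\qquad 
\alpha^{\mathbb Z}(a,b):=\begin{cases}\left\lfloor\frac{a-b}{k}\right\rfloor+\frac12,& \text{if } b\ge1\text{ and }k\text{ divides }a-b+1,\\[3pt] \left\lfloor\frac{a-b}{k}\right\rfloor,&\text{otherwise.}\end{cases} \tag{5}$$

Throughout, $G$ belongs to a class $\mathcal G$, which is one of the following:

- all graphs with real weights, in which case $\alpha:=\alpha^{\mathbb R}$;
- all graphs with integer weights, or all graphs with weights $\pm1$, in which case $\alpha:=\alpha^{\mathbb Z}$.

A *rule* specifies a penalty function $p_{a,b}$ for each pair $(a,b)$ that occurs in $\mathcal G$, and sets $p_v:=p_{a_v,b_v}$. It is (strictly) exact on $\mathcal G$ if the resulting formulation is (strictly) exact for every graph in $\mathcal G$. Finally, let

$$\pi_{a,b}(S):=\begin{cases}\alpha(a,b),&\text{if }S=\varnothing,\\ \frac b2\,(|S|-1),&\text{otherwise,}\end{cases}$$

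and write $\alpha_v:=\alpha(a_v,b_v)$ and $\pi_v:=\pi_{a_v,b_v}$.

### 3.1 Conversion of infeasible solutions

The following example shows that repairing one vertex at a time cannot establish the bound $b_v/2$.

**Example 1.** Consider formulation (1) on a single edge $\{u,v\}$ of weight $-1$, with $c_u=c_v=c\in(1/2,1)$. At the point with $S_u=S_v=\{1,2\}$, the left side of (4) is $2c-2$. Replacing one of the two sets by a singleton gives at least $c-1>2c-2$, and no other change at one vertex helps. However, removing partition 2 from both vertices gives $-1<2c-2$.

Algorithm 1 performs such removals jointly. We state it for $\ell$ columns because we use it with $\ell=k$ and with $\ell=k-1$.

**Algorithm 1** Removal of multiple assignments

**Require:** $G$ and $\hat x\in\{0,1\}^{n\times\ell}$

1. $x\leftarrow\hat x$
2. **for** $j=2,\dots,\ell$ and, for each $j$, **for** $i=1,\dots,j-1$ **do**
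3. &emsp; $D\leftarrow\{v\in V\mid x_{vi}=x_{vj}=1\}$
4. &emsp; let $x'$ be $x$ with $x_{vi}$ set to zero for every $v\in D$
5. &emsp; let $x''$ be $x$ with $x_{vj}$ set to zero for every $v\in D$
6. &emsp; replace $x$ by a point of $\{x',x''\}$ with the smaller value of $f$
7. **return** $x$

**Lemma 1.** *Algorithm 1 takes $\mathcal O(\ell(n+m))$ arithmetic operations. Its output $\tilde x$ satisfies $t_v(\tilde x)=\min\{t_v(\hat x),1\}$ for every $v\in V$, and*

$$f(\tilde x)\le f(\hat x)+\sum_{v\in V}\frac{b_v}{2}\max\{t_v(\hat x)-1,\,0\}.$$

*Proof.* Consider the iteration for a pair $(i,j)$. For every edge $\{u,v\}$, let $\delta_{uv}$ be the decrease of $|S_u\cap S_v|$ from $x$ to $x'$ plus its decrease from $x$ to $x''$. If neither endpoint is in $D$, then $\delta_{uv}=0$. If both are, then $\delta_{uv}=2$. If $u\in D$ and $v\notin D$, then $\delta_{uv}=x_{vi}+x_{vj}\le1$. In every case,

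$$0\le\delta_{uv}\le|\{u,v\}\cap D|.$$

Therefore,

$$f(x')+f(x'')-2f(x)=-\sum_{\{u,v\}\in E}w_{uv}\delta_{uv}\le\sum_{v\in D}b_v.$$

Here, the inequality follows by using the lower bound on $\delta_{uv}$ for positive edges and the upper bound for negative edges. So, line 6 increases $f$ by at most $\sum_{v\in D}b_v/2$.

In this iteration, every vertex of $D$ loses exactly one partition and keeps at least one. Afterwards, no vertex has both $i$ and $j$, and this remains true because the sets $S_v$ only shrink. Hence, $t_v(\tilde x)=\min\{t_v(\hat x),1\}$, and vertex $v$ belongs to $D$ in exactly $\max\{t_v(\hat x)-1,0\}$ iterations. Summing over the iterations gives the bound.

When the loop for $j$ starts, each vertex has at most one partition in $\{1,\dots,j-1\}$. The nonempty sets $D$ for this $j$ are thus disjoint, and they can be listed by one pass over $V$. Line 6 needs only the edges incident to $D$. So, each value of $j$ takes $\mathcal O(n+m)$ operations. □

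Next, we treat the vertices with no partition. For the current point $x$, define

$$Z:=\{v\in V\mid t_v(x)=0\},\qquad h_v(j):=\sum_{u\in N_G(v)}w_{uv}x_{uj}.$$

Both are updated whenever $x$ changes.

**Algorithm 2** Assignment of unassigned vertices

**Require:** $G$ and $\tilde x\in\{0,1\}^{n\times k}$ with $t_v(\tilde x)\le1$ for every $v\in V$

1. $x\leftarrow\tilde x$
2. **while** there are $v\in Z$ and $j\in P$ with $h_v(j)\le\alpha_v$ **do**
3. &emsp; set $x_{vj}$ to one
4. choose $j\in P$ that minimizes $\sum_{v\in Z}h_v(j)$
5. set $x_{vj}$ to one for all $v\in Z$ simultaneously
6. **return** $x$

**Lemma 2.** *Let $k\ge2$. Algorithm 2 takes $\mathcal O(k(n+m))$ arithmetic operations and returns a feasible point $\bar x$ with*

$$f(\bar x)\le f(\tilde x)+\sum_{v:\ t_v(\tilde x)=0}\alpha_v.$$

*Proof.* The output is feasible by construction. Line 3 increases $f$ by $h_v(j)\le\alpha_v$. It remains to consider the set $Z$ at the end of the loop. For every $v\in Z$, we then have

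$$h_v(j)>\alpha_v\qquad\text{for every }j\in P. \tag{6}$$

Define $e_v:=-\sum_{u\in N_G(v)\cap Z}w_{uv}$. Every vertex outside $Z$ has exactly one partition, so

$$\sum_{j\in P}h_v(j)=a_v-b_v+e_v. \tag{7}$$

Assigning all of $Z$ to partition $j$ increases $f$ by $\sum_{v\in Z}\big(h_v(j)-e_v/2\big)$. The choice on line 4 is at least as good as the average over $j$. By (7), line 5 thus increases $f$ by at most $\sum_{v\in Z}\rho_v$, where

$$\rho_v:=\frac{a_v-b_v}{k}-\Big(\frac12-\frac1k\Big)e_v.$$

We claim that $\rho_v\le\alpha_v$ for every $v\in Z$.

First, suppose that $\alpha=\alpha^{\mathbb R}$. By (6) and (7), we have $e_v>0$. The claim follows because $k\ge2$.

Now, suppose that the weights are integers and $\alpha=\alpha^{\mathbb Z}$. Write $a_v-b_v=sk+r$ with integers $s$ and $0\le r\le k-1$. Because $\alpha_v\ge s$ and $h_v(j)$ is an integer, (6) gives $h_v(j)\ge s+1$ for every $j$. By (7), we have $e_v\ge k-r$, and hence $b_v\ge e_v\ge1$. Therefore,

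$$\rho_v\le s+\frac rk-\Big(\frac12-\frac1k\Big)(k-r)=s+1-\frac{k-r}{2}.$$

If $r=k-1$, the right side is $s+1/2=\alpha_v$. Otherwise, it is at most $s=\alpha_v$. This proves the claim.

For the running time, we maintain the values $h_v(j)$. We test each vertex once at the start and again whenever one of its neighbors is assigned. There are at most $n+2m$ tests, and each takes $\mathcal O(k)$ operations. □

**Theorem 1.** *Let $k\ge2$, $G\in\mathcal G$, and $\hat x\in\{0,1\}^{n\times k}$. Algorithm 1 followed by Algorithm 2 returns a feasible point $\bar x$ such that, for any penalty functions $p_v$,*

$$q(\bar x)\ge q(\hat x)+\sum_{v\in V}\Big(p_v(S_v(\hat x))-\pi_v(S_v(\hat x))\Big). \tag{8}$$

*In particular, if $p_v\ge\pi_v$ for every $v\in V$, then $q(\bar x)\ge q(\hat x)$ and formulation (3) is exact. It is strictly exact if $p_v(S)>\pi_v(S)$ for every $v$ and every $S$ with $|S|\ne1$.*

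*Proof.* Algorithm 1 does not change the set of unassigned vertices. By Lemmas 1 and 2, we have $f(\bar x)\le f(\hat x)+\sum_v\pi_v(S_v(\hat x))$. Since $q(\bar x)=W-f(\bar x)$, this is (8). The other statements follow because $q(\bar x)\le W-f^*$. □

### 3.2 QUBO formulation

We now show that no rule can go below $\pi_{a,b}$ on a proper subset of $P$. In all constructions, edges of weight zero are omitted.

**Proposition 1.** *Let $k\ge3$, and suppose that a rule is exact on $\mathcal G$. Then, $p_{a,b}(S)\ge\pi_{a,b}(S)$ for every pair $(a,b)$ and every $S\subsetneq P$. If the rule is strictly exact, then the inequality is strict whenever $|S|\neq1$.*

*Proof.* Fix $(a,b)$. Each bound below is inequality (4) at one infeasible point, so it is strict for a strictly exact rule. The examples with weights $\pm1$ also serve for the class of integer weights.

*Case 1: $2\le|S|\le k-1$.* We define the *core graph* $C(a,b)$. For real weights, take two core vertices joined by an edge of weight $-b$, and attach to each a pendant edge of weight $a$. For weights $\pm1$, take a clique of $b+1$ core vertices with edge weights $-1$, and attach to each $a$ pendant edges of weight $1$.

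Let $\nu$ be the number of core vertices. Each has the pair $(a,b)$. The negative weights sum to $-\nu b/2$, so $f^*\ge-\nu b/2$. Give every core vertex the set $S$, and assign every pendant vertex to a partition outside $S$. Then, (4) yields

$$-\frac{\nu b}{2}|S|+\nu\,p_{a,b}(S)\ge-\frac{\nu b}{2},$$

which is the required bound.

*Case 2: $S=\varnothing$.* Let the *frame* be the complete $k$-partite graph with unit weights and sides $U_1,\dots,U_k$, each of size $N\ge2(a+b)+2$. We claim that a feasible assignment either puts each side in its own partition or leaves at least $N$ frame edges uncut.

Call a partition private to $U_i$ if it meets $U_i$ and no other side. If some side has no private partition, then its $N$ vertices lie on $N$ distinct uncut edges. Otherwise, all $k$ partitions are private, one for each side. This proves the claim.

We attach one or two new vertices to the frame, each with the pair $(a,b)$. An assignment that leaves a frame edge uncut then has $f\ge N-2b\ge2a$. This is at least each of the lower bounds on $f^*$ claimed below. So, it suffices to consider assignments that put $U_j$ in partition $j$.

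(a) For real weights, join a new vertex $v$ to one vertex of each side with weight $a/k$, and to another with weight $-b/k$. Then, $h_v(j)=(a-b)/k$ for every $j$. Hence, $f^*\ge(a-b)/k$.

(b) For weights $\pm1$, join $v$ to distinct frame vertices by $a$ positive and $b$ negative edges. The $i$th edge of each sign goes to the side $U_j$ with $j\equiv i\pmod k$. Then, $h_v(j)$ is an integer that differs from $(a-b)/k$ by less than one. Hence, $f^*\ge\lfloor(a-b)/k\rfloor$.

(c) For weights $\pm1$, suppose that $b\ge1$ and $k$ divides $a-b+1$. Attach two new vertices as in (b), each with $a$ positive and $b-1$ negative edges, and join them by an edge of weight $-1$. Then, $f^*\ge2(a-b+1)/k-1=2\alpha^{\mathbb Z}(a,b)$.

Now, put $U_j$ in partition $j$ and leave the new vertices unassigned. This point has $f=0$. Its penalty is $p_{a,b}(\varnothing)$ in (a) and (b), and $2p_{a,b}(\varnothing)$ in (c). By (4), we obtain $p_{a,b}(\varnothing)\ge\alpha(a,b)$ in every case. □

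A multilinear polynomial of degree at most two in $x_{v1},\dots,x_{vk}$ vanishes at the unit vectors exactly when each linear coefficient is the negative of its constant term. So, the *quadratic* penalty functions are those of the form

$$p(S)=\lambda\,(1-|S|)+\sum_{\{i,j\}\subseteq S}\gamma_{ij}. \tag{9}$$

We call the numbers $\gamma_{ij}$ the *couplings*. The next theorem characterizes the exact quadratic rules.

**Theorem 2.** *For a quadratic penalty function (9) and a pair $(a,b)$, consider the conditions*

$$\lambda\ge\alpha(a,b),\qquad\gamma_{ij}-\lambda\ge\frac b2\quad\text{for every }\{i,j\}\in\binom P2. \tag{10}$$

*(i) Let $k\ge2$ and $G\in\mathcal G$. If each $p_v$ is quadratic and satisfies (10) for $(a_v,b_v)$, then $p_v\ge\pi_v$ and formulation (3) is exact. If all the inequalities are strict, then it is strictly exact.*

*(ii) Let $k\ge3$. A rule with quadratic penalty functions is exact on $\mathcal G$ if and only if (10) holds for every pair $(a,b)$. It is strictly exact if and only if (10) always holds strictly.*

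*Proof.* First, we show that $\alpha(a,b)+b/2\ge0$. This is immediate for $\alpha^{\mathbb R}$, and for $\alpha^{\mathbb Z}$ with $b=0$. For $b\ge1$, we have

$$2\alpha^{\mathbb Z}(a,b)=\Big\lfloor\frac{a-b}{k}\Big\rfloor+\Big\lfloor\frac{a-b+1}{k}\Big\rfloor\ge\Big\lfloor\frac{-b}{2}\Big\rfloor+\Big\lfloor\frac{1-b}{2}\Big\rfloor=-b.$$

Thus, (10) implies that $\gamma_{\min}:=\min_{\{i,j\}}\gamma_{ij}\ge0$. For every $S$ with $t:=|S|\ge2$, we have

$$p(S)\ge\binom t2\gamma_{\min}-(t-1)\lambda\ge(t-1)(\gamma_{\min}-\lambda)\ge\frac b2(t-1).$$

Here, the second inequality holds because $\binom t2\ge t-1$ and $\gamma_{\min}\ge0$. The last one holds by (10), and it is strict if (10) is strict. Further, $p(\varnothing)=\lambda\ge\alpha(a,b)$. Part (i) follows from Theorem 1.

For part (ii), sufficiency is part (i). Necessity follows from Proposition 1, because $p(\varnothing)=\lambda$ and $p(\{i,j\})=\gamma_{ij}-\lambda$. □

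**Corollary 1.** *Let $k\ge2$ and $G\in\mathcal G$. The QUBO formulation (1) is exact if*

$$c_v\ge\max\{\alpha_v,\ b_v/2\}\qquad\text{for every }v\in V,$$

*and it is strictly exact if these inequalities are strict. For $k\ge3$, the respective conditions are also necessary for a rule $c_v=c(a_v,b_v)$ to be exact or strictly exact on $\mathcal G$.*

*Proof.* We have $c(t-1)^2=c(1-t)+2c\binom t2$. Apply Theorem 2 with $\lambda=c$ and $\gamma_{ij}=2c$. □

Since $(a_v-b_v)/k\le a_v/k$, Corollary 1 proves Conjecture 1 of Harkness et al. (2025). Our threshold is strictly below the conjectured one whenever $0<b_v<2a_v/k$. For example, take $k=3$, $a_v=15$, and $b_v=6$. The previously proved bound is 9, the conjectured bound is 5, and the threshold is 3. For unit weights, Corollary 1 gives the value $\lfloor d(v)/k\rfloor$ of Fakhimi et al. (2021).

Taking equality throughout (10) gives a minimum-coupling formulation:

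$$\text{(M-QUBO)}\qquad\max_{x\in\{0,1\}^{n\times k}}\ W-f(x)-\sum_{v\in V}\bigg[\alpha_v\big(1-t_v(x)\big)+\Big(\alpha_v+\frac{b_v}{2}\Big)\binom{t_v(x)}{2}\bigg]. \tag{11}$$

**Corollary 2.** *Let $k\ge2$ and $G\in\mathcal G$. The M-QUBO formulation (11) is exact, and Algorithms 1 and 2 convert any of its optimal solutions to a maximum $k$-cut. Subtracting $\epsilon\sum_v(t_v(x)-1)^2$ from its objective function makes it strictly exact for every $\epsilon>0$.*

*Proof.* The penalties of (11) satisfy (10) with equality. The extra term increases both $\lambda$ and $\gamma_{ij}-\lambda$ by $\epsilon$. Apply Theorems 1 and 2. □

The coupling of (11) is $\alpha_v+b_v/2$, whereas the threshold coupling of (1) is $2\max\{\alpha_v,b_v/2\}$. For nonnegative weights, the former is half of the latter.

**Remark 1.** Fakhimi et al. (2021) also proposed the higher-order penalty $c_v\prod_{j\in P}(1-x_{vj})$. It vanishes on all nonempty sets. By Proposition 1, no rule of this form is exact on $\mathcal G$ for $k\ge3$. A valid replacement for signed weights is $\pi_v$ itself, which equals

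$$\Big(\alpha_v+\frac{b_v}{2}\Big)\prod_{j\in P}(1-x_{vj})+\frac{b_v}{2}\big(t_v(x)-1\big).$$

### 3.3 R-QUBO formulation

Let $\bar P:=P\setminus\{k\}$. In the reduced setting, a penalty function is defined on the subsets of $\bar P$ and vanishes on sets of size at most one. We consider

$$\max_{x\in\{0,1\}^{n\times(k-1)}}\ \bar q(x):=W-\bar f(x)-\sum_{v\in V}p_v(S_v(x)). \tag{12}$$

Rules and exactness are defined as before. Let

$$\bar\pi_{a,b}(S):=a\max\{|S|-1,0\}+b\binom{|S|}{2},\qquad\bar\pi_v:=\bar\pi_{a_v,b_v}.$$

Here, we can characterize all exact rules, whether quadratic or not.

**Theorem 3.** *Let $k\ge3$.*

*(i) For any real weights and any $\hat x\in\{0,1\}^{n\times(k-1)}$, Algorithm 1 returns a feasible point $\bar x$ of the reduced formulation with*

$$\bar q(\bar x)\ge\bar q(\hat x)+\sum_{v\in V}\Big(p_v(S_v(\hat x))-\bar\pi_v(S_v(\hat x))\Big).$$

*(ii) A rule for (12) is exact on $\mathcal G$ if and only if $p_{a,b}(S)\ge\bar\pi_{a,b}(S)$ for every pair $(a,b)$ and every $S\subseteq\bar P$ with $|S|\ge2$. It is strictly exact if and only if all these inequalities are strict.*

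*Proof.* Let $s_v:=\max\{t_v(\hat x)-1,0\}$. Let $z_v$ be one if $t_v(\hat x)=0$ and zero otherwise. Then, $t_v(\hat x)-1=s_v-z_v$. By Lemma 1, the point $\bar x$ is feasible and $t_v(\bar x)-1=-z_v$. From $\hat x$ to $\bar x$, the product $(t_u-1)(t_v-1)$ thus increases by

$$\theta_{uv}:=s_uz_v+s_vz_u-s_us_v,\qquad\text{where}\qquad-\frac{s_u^2+s_v^2}{2}\le\theta_{uv}\le s_u+s_v.$$

We use the upper bound for positive edges and the lower bound for negative edges. Together with Lemma 1, this gives

$$\bar f(\bar x)-\bar f(\hat x)\le\sum_{v\in V}\Big(\frac{b_v}{2}s_v+a_vs_v+\frac{b_v}{2}s_v^2\Big)=\sum_{v\in V}\bar\pi_v(S_v(\hat x)).$$

This proves part (i), and hence the sufficiency in part (ii).

For necessity, take the core graph $C(a,b)$ from Proposition 1, with $\nu$ core vertices and $f^*\ge-\nu b/2$. Give every core vertex the set $S$, where $t:=|S|\ge2$, and give every pendant vertex the empty set. Exactness requires

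$$-\frac{\nu b}{2}\big(t+(t-1)^2\big)-\nu a(t-1)+\nu\,p_{a,b}(S)\ge-\frac{\nu b}{2}. \tag{13}$$

This rearranges to $p_{a,b}(S)\ge a(t-1)+b\binom t2$. For a strictly exact rule, (13) is strict. □

**Corollary 3.** *Let $k\ge3$. The R-QUBO formulation (2) is exact if $c_v\ge a_v+b_v$ for every $v\in V$, and it is strictly exact if these inequalities are strict. The respective conditions are also necessary for a rule $c_v=c(a_v,b_v)$ to be exact or strictly exact on $\mathcal G$.*

*Proof.* For $t\ge2$, we have $(a+b)\binom t2\ge a(t-1)+b\binom t2$, with equality at $t=2$. Apply Theorem 3. □

Corollary 3 proves Conjecture 2 of Harkness et al. (2025).

## 4 Optimality among all one-hot QUBO formulations

The lower bounds of Section 3 assume that each penalty involves one vertex and depends only on $(a_v,b_v)$. In this section, we remove both assumptions.

**Definition 1** (one-hot QUBO formulation)**.** A *one-hot QUBO formulation* of a weighted graph is a multilinear polynomial $F$ of degree at most two in the $nk$ variables $x_{vj}$ such that $F(x)=W-f(x)$ at every feasible point. It is exact if its maximum over $\{0,1\}^{n\times k}$ is $W-f^*$. We write $-\gamma_{vij}$ for the coefficient of $x_{vi}x_{vj}$ in $F$, and $\bar\gamma_v$ for the average of $\gamma_{vij}$ over $\{i,j\}\in\binom P2$.

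The coefficients of $F$ may depend on the instance in any way, including on its optimal solutions. They may also couple variables of nonadjacent vertices.

Fix a vertex $v$. For $t\in\{0,2\}$, let $\mu_t$ be the minimum of $f$ over the binary points with $t_v(x)=t$ and $t_u(x)=1$ for every $u\ne v$.

**Lemma 3.** *Every exact one-hot QUBO formulation satisfies $\bar\gamma_v\ge2f^*-\mu_0-\mu_2$.*

*Proof.* Let $R:=W-f-F$. This multilinear polynomial has degree at most two and vanishes at feasible points. Its coefficient of $x_{vi}x_{vj}$ is $\gamma_{vij}$. By exactness, $R\ge f^*-f$ at every binary point.

Let $y$ assign exactly one partition to each vertex of $V\setminus\{v\}$. Write $(y,S)$ for the point that extends $y$ by $S_v=S$. By (9), we have

$$R(y,S)=\lambda(y)(1-|S|)+\sum_{\{i,j\}\subseteq S}\gamma_{vij}.$$

Here, $-\lambda(y)$ is the coefficient of $x_{v1}$ after $y$ is substituted. Since $R$ has degree at most two, $\lambda(y)$ is an affine function of $y$.

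Let $\sigma$ be a uniformly random permutation of the partitions. Every entry of $\sigma y$ has expectation $1/k$. So, the expectation of $\lambda(\sigma y)$ is a number $\bar\lambda$ that does not depend on $y$. Further, $f$ is invariant under $\sigma$.

Now, take points that attain $\mu_0$ and $\mu_2$, and average the inequality $R\ge f^*-f$ over the permutations of each. We obtain

$$\bar\lambda\ge f^*-\mu_0,\qquad\bar\gamma_v-\bar\lambda\ge f^*-\mu_2.$$

Adding these inequalities proves the lemma. □

**Theorem 4.** *Let $k\ge3$.*

*(i) For all real $a,b\ge0$ and $\epsilon>0$, there is a real-weighted graph with a vertex $v$ such that $(a_v,b_v)=(a,b)$, every other vertex $u$ has $a_u+b_u\le\epsilon$, and every exact one-hot QUBO formulation satisfies*

$$\bar\gamma_v\ge\frac ak+\Big(\frac12-\frac1k\Big)b.$$

*(ii) For every integer $d\ge0$, there is an unweighted graph with a vertex $v$ of degree $d$ such that every other vertex has degree at most $(k-1)^2+1$, and every exact one-hot QUBO formulation satisfies $\bar\gamma_v\ge\lfloor d/k\rfloor$.*

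*The M-QUBO formulation (11) attains both bounds, with $\alpha=\alpha^{\mathbb R}$ in (i) and $\alpha=\alpha^{\mathbb Z}$ in (ii).*

*Proof.* Let $\Gamma$ be the graph on $P\times P$ in which $(i,j)$ and $(i',j')$ are adjacent if $i\ne i'$ and $j\ne j'$. We first describe the assignments that cut all edges of $\Gamma$.

Any two vertices of an independent set share a row or a column. If two of them share a row, every other member must lie in that row, and likewise for columns. So, an independent set lies in one row or one column, and it has at most $k$ vertices. In a division of the $k^2$ vertices into $k$ independent sets, each set is therefore a full row or a full column. Since every row meets every column, the sets are either the $k$ rows or the $k$ columns.

Let $\gamma^*:=(a-b)/k+b/2\ge0$. We build a graph $H(a,b)$ as follows.

- Give every edge of $\Gamma$ the weight $a/k+b$.
- Join $(1,1)$ and $(2,1)$ by an extra edge of weight $\gamma^*$.
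- Add a vertex $v$. For every $i\in P$, join it to $(i,1)$ and $(i,2)$ with weight $-b/(2k)$, and to $(i,3)$ with weight $a/k$.

Then, $(a_v,b_v)=(a,b)$. There are three kinds of feasible points.

1. The partitions of $\Gamma$ are its rows. The extra edge is cut, and $f=(a-b)/k$ wherever $v$ is assigned.
2. The partitions of $\Gamma$ are its columns. The extra edge is uncut, and the edges at $v$ contribute at least $-b/2$. So, $f\ge\gamma^*-b/2=(a-b)/k$.
3. Some edge of $\Gamma$ is uncut. Then, $f\ge(a/k+b)-b\ge(a-b)/k$.

Hence, $f^*=(a-b)/k$. Using the rows and leaving $v$ unassigned shows that $\mu_0\le0$. Putting column $j$ in partition $j$ and setting $S_v=\{1,2\}$ shows that $\mu_2\le\gamma^*-b$. Therefore,

$$2f^*-\mu_0-\mu_2\ge\frac{2(a-b)}{k}-\gamma^*+b=\gamma^*. \tag{14}$$

Now, suppose that several such graphs are glued by identifying their vertices $v$. The lower bounds on $f^*$ add, because a feasible point restricts to a feasible point of each piece. The upper bounds on $\mu_0$ and $\mu_2$ also add, because the points above agree at $v$. So, the bounds (14) add.

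For part (i), glue $L$ copies of $H(a/L,b/L)$. The bounds (14) sum to $\gamma^*$. The weights at every other vertex are proportional to $1/L$, so $a_u+b_u\le\epsilon$ for large $L$. Lemma 3 gives $\bar\gamma_v\ge\gamma^*$.

For part (ii), note that every edge of $H(k,0)$ has weight one, that $v$ has degree $k$, and that the other degrees are at most $(k-1)^2+1$. Glue $s:=\lfloor d/k\rfloor$ copies of $H(k,0)$, and attach $d-sk$ pendant edges to $v$. We have $f^*\ge s$. Assigning the pendant vertices to partition 3 shows that $\mu_0\le0$ and $\mu_2\le s$. Lemma 3 gives $\bar\gamma_v\ge s$.

Finally, every coupling of (11) at $v$ equals $\alpha_v+b_v/2$, which is the stated bound in both parts. □

**Corollary 4.** *Let $k\ge3$ and $\Delta>(k-1)^2$. Every unweighted graph of maximum degree $\Delta$ has an exact one-hot QUBO formulation whose quadratic coefficients are at most $\lfloor\Delta/k\rfloor$ in absolute value. For some such graph, no smaller bound is possible.*

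*Proof.* The nonzero quadratic coefficients of (11) have absolute value $1$ or $\lfloor d(v)/k\rfloor$, and $\Delta\ge k$. The lower bound is Theorem 4(ii) with $d=\Delta$. □

**Remark 2.** The analogous statement for the reduced variables is simpler. Suppose that a multilinear polynomial of degree at most two vanishes at every feasible point of the reduced formulation. Evaluate it at the origin, at the unit vectors, and at the sums of two unit vectors of different vertices. This shows that it contains only monomials $x_{vi}x_{vj}$. So, every QUBO formulation in these variables that agrees with the cut weight has the form (12) with quadratic penalties. If it is exact on $C(a,b)$, then the calculation in (13) with $S=\{i,j\}$ shows that the average of $\gamma_{vij}$ over the core vertices is at least $a+b$.

## 5 Conclusion

For $k\ge3$, we characterized the exact quadratic vertex penalties that depend only on the positive and negative weighted degrees, for both the standard and the reduced formulations of the max $k$-cut problem. This proves the two conjectures of Harkness et al. (2025) and replaces the first conjectured bound by the exact threshold. We also proposed the M-QUBO formulation, whose couplings are worst-case optimal among one-hot QUBO formulations for real weights and for unit weights.

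Our lower bounds are worst-case statements, so a particular instance may admit smaller penalties. They do not cover formulations with auxiliary variables or other encodings. Whether the smaller couplings improve the performance of quantum solvers remains to be tested.
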